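# OPTIMIZATION KKT SYSTEMS: SEMISTABILITY AND SUPERLINEAR CONVERGENCE OF THE FISCHER–BURMEISTER NEWTON METHOD WITH SLACKS FROM ALMOST EVERY DIRECTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the Newton method for the Fischer–Burmeister reformulation, with slack variables, of a sufficiently smooth Karush–Kuhn–Tucker (KKT) system. Without strict complementarity, the standard theory requires all limiting Newton matrices to be nonsingular. We show that for optimization problems semistability is enough, once a null set of initial directions is excluded. At a local minimizer, semistability means uniqueness of the multiplier and second-order sufficiency. Started close enough along any remaining direction, the method is well defined and converges Q-superlinearly and R-quadratically. The starting points not covered fill a fraction $O(\delta^\nu)$ of a ball of radius $\delta$, for every $\nu<1/2$. When the multiplier is unique, no weaker condition on the linearized data gives this conclusion. Convergence from almost every direction also holds for asymmetric systems that are quasi-regular, or semistable with a monotone linearization. The slacks can be omitted for affine constraints, but not in general.

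**Key words.** KKT system, semistability, Fischer–Burmeister function, Newton method, starlike domain.

**AMS subject classifications.** 90C30, 90C33, 65K05.

## 1 Introduction

Given $\Phi:\mathbf R^n\to\mathbf R^n$ and $G:\mathbf R^n\to\mathbf R^m$, put $\Psi(x,\mu)=\Phi(x)-(G'(x))^{\rm T}\mu$. Our subject is the *KKT system*

$$\Psi(x,\mu)=0,\qquad \mu\ge0,\quad G(x)\ge0,\quad\langle\mu,G(x)\rangle=0. \tag{1.1}$$

It is the primal-dual system of a variational inequality. In the *optimization case* $\Phi=f'$, it is the optimality system for minimizing $f(x)$ subject to $G(x)\ge0$. Throughout, $(\bar x,\bar\mu)$ solves (1.1), and $\Phi'$ and $G''$ are Lipschitz-continuous near $\bar x$.

With the Fischer–Burmeister function $\psi(a,b)=a+b-\sqrt{a^2+b^2}$ [8] and slack variables $z$, the system becomes

$$F(u):=\big(\Psi(x,\mu),\ G(x)-z,\ \psi(z_1,\mu_1),\ldots,\psi(z_m,\mu_m)\big)=0,\qquad u=(x,z,\mu). \tag{1.2}$$

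The corresponding solution is $\bar u=(\bar x,G(\bar x),\bar\mu)$.

Izmailov and Solodov [12] compare local methods by the regularity they need. At a minimizer, sequential quadratic programming (SQP) needs semistability [3]. The Newton method for the natural residual needs the stronger property of quasi-regularity, and the Fischer–Burmeister method needs still more. The method of [12] matches SQP while solving only linear systems. It identifies the set $I_0$ of degenerate constraints and imposes

$$AG_{I_0}(x)+B\mu_{I_0}=0. \tag{1.3}$$

The matrices $A,B$ may be drawn at random, because the pairs giving a singular system form a thin set [12, Proposition 4.1].

A Newton step for (1.2) also imposes an equation of the form (1.3), with diagonal $A,B$ supplied by the current iterate. This suggests a question: *can the starting point play the role of the random draw, so that neither identification nor strong regularity assumptions are needed?* Thinness alone does not settle it. The parameters change at every step, and they can approach a singular pair quadratically, which is as fast as the iterates are supposed to approach $\bar u$.

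We prove that in the optimization case the answer is yes under semistability, for almost every initial direction (Theorem 4.1). If the multiplier is unique, semistability is also the weakest condition on the linearized data with this property (Theorem 5.1). The positive result follows from a condition introduced in Section 2, which covers two classes of asymmetric systems as well. The iteration is the ordinary one, with the convention that at a kink of $\psi$ the previous gradient is kept.

We use the following notation. Norms are Euclidean, except for $\|\cdot\|_1$. The identity matrix is $E$, and vol is Lebesgue measure. Cubes have edges parallel to the axes. The letter $C$ denotes positive constants that may change from line to line.

## 2 Regularity Conditions

We first recall two known conditions and then introduce one that lies between them. Define

$$I_+=\{i\mid\bar\mu_i>0\},\qquad N=\{i\mid G_i(\bar x)>0\},\qquad I_0=\{i\mid\bar\mu_i=G_i(\bar x)=0\}.$$

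The case $I_0=\emptyset$ is classical, so let $I_0=\{1,\ldots,p\}$ with $p\ge1$. Put $H=\frac{\partial\Psi}{\partial x}(\bar x,\bar\mu)$. This matrix is symmetric in the optimization case. For $d=(\xi,\zeta,\eta)\in\mathbf R^n\times\mathbf R^m\times\mathbf R^m$, call $(\zeta_i,\eta_i)$ the $i$th *pair* of $d$, and set

$$Ld=\big(H\xi-(G'(\bar x))^{\rm T}\eta,\ G'(\bar x)\xi-\zeta,\ \zeta_{I_+},\ \eta_N\big).$$

The solution is *semistable* [3], or has the $R_0$-property, if the system

$$Ld=0,\qquad\min\{\zeta_i,\eta_i\}=0,\quad i\in I_0, \tag{2.1}$$

has only the trivial solution. By compactness, there is then $c\in(0,1]$ such that

$$\max\Big\{\|Ld\|,\ \max_{i\in I_0}|\min\{\zeta_i,\eta_i\}|\Big\}\ge c\|d\|\qquad\forall\,d. \tag{2.2}$$

At a local minimizer, semistability is equivalent to uniqueness of the multiplier together with the second-order sufficiency condition (SOSC); see [3] and [12, Proposition 2.1].

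The solution is *quasi-regular* [7] if, for every $J\subset I_0$, the equations $Ld=0$, $\zeta_J=0$, $\eta_{I_0\setminus J}=0$ imply $d=0$.

**Definition 2.1** For nonempty $J\subset I_0$, let $T_J$ be the set of $t\in(0,\infty)^J$ for which

$$Ld=0,\qquad t_i\zeta_i+\eta_i=0,\ i\in J,\qquad\min\{\zeta_i,\eta_i\}=0,\ i\in I_0\setminus J, \tag{2.3}$$

has a nonzero solution. We call $\bar u$ *diagonally regular* if it is semistable and every $T_J$ has empty interior.

For $J=I_0$, this asks for weak regularity in the sense of [12], attained with $A=\operatorname{diag}t$ and $B=E$.

We shall need one inequality. For any $d$ and $d'$,

$$\begin{aligned}\langle H\xi,\xi'\rangle-\sum_{i\in I_0}\eta_i\zeta_i'={}&\langle H\xi-(G'(\bar x))^{\rm T}\eta,\xi'\rangle+\langle\eta_N,\zeta'_N\rangle\\&+\langle\eta,G'(\bar x)\xi'-\zeta'\rangle+\langle\eta_{I_+},\zeta'_{I_+}\rangle,\end{aligned}$$

and therefore

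$$\Big|\langle H\xi,\xi'\rangle-\sum_{i\in I_0}\eta_i\zeta_i'\Big|\le\|Ld\|\|d'\|+2\|d\|\|Ld'\|. \tag{2.4}$$

If $H$ is symmetric, exchanging $d$ and $d'$ gives

$$\Big|\sum_{i\in I_0}(\zeta_i\eta_i'-\zeta_i'\eta_i)\Big|\le3\big(\|Ld\|\|d'\|+\|d\|\|Ld'\|\big). \tag{2.5}$$

**Proposition 2.1** *Quasi-regularity implies diagonal regularity. If $H$ is symmetric, or positive semidefinite and possibly asymmetric, then diagonal regularity is equivalent to semistability.*

**Proof.** Quasi-regularity clearly implies semistability. Replace each minimum in (2.3) by $\zeta_i$ or by $\eta_i$. This gives finitely many square linear systems. Their determinants are polynomials in $t$, nonzero at $t=0$ by quasi-regularity. The union of their zero sets contains $T_J$, which proves the first assertion.

Now assume semistability. Then every nonzero solution of (2.3) has $\zeta_i\ne0$ for some $i\in J$. If $H$ is positive semidefinite, (2.4) gives $0\le\langle H\xi,\xi\rangle=-\sum_{i\in J}t_i\zeta_i^2$, so $T_J=\emptyset$.

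Let $H$ be symmetric. Cover $T_J$ by finitely many semialgebraic sets, according to such an index $i$ and to a vanishing component of each pair in $I_0\setminus J$. If $t,t'$ lie in one of these sets and agree outside coordinate $i$, then (2.5) gives $\zeta_i\zeta_i'(t_i-t_i')=0$. Hence $t=t'$, and $T_J$ is null by Fubini's theorem. ∎

**Example 2.1** Let $n=m=2$, $G(x)=x$, $\Phi(x)=Hx$, $\bar u=0$. For

$$H=M_a:=\begin{pmatrix}1&a\\a&1\end{pmatrix},\qquad a\ge1,$$

the solution is semistable, hence diagonally regular. For $a=1$, which is [12, Example 2.1], it is not quasi-regular. For $a=3$ it is quasi-regular, but $T_{I_0}$ is the curve $(1+t_1)(1+t_2)=9$, and $F'$ is singular at points arbitrarily close to $\bar u$.

For the asymmetric mapping $\Phi(x)=(-x_1-x_2,0)$, the solution is semistable but $T_{\{1\}}=(0,\infty)$. Thus diagonal regularity lies strictly between the two known conditions.

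## 3 The Newton Iteration and Its Parameters

**Algorithm 3.1** *Initialization step.* Choose $u^0$ with $(z_i^0,\mu_i^0)\ne0$ for all $i$.

*Main step.* Put $(\alpha_i^k,\beta_i^k)=\psi'(z_i^k,\mu_i^k)$. If $(z_i^k,\mu_i^k)=0$, keep the values from step $k-1$. Let $\Lambda_k$ be the Jacobian of $F$ at $u^k$ formed with these gradients, and set $u^{k+1}=u^k-\Lambda_k^{-1}F(u^k)$.

This is the usual generalized Newton method [14], with a particular element of the B-subdifferential at kinks. We call it *well defined* if all $\Lambda_k$ are nonsingular. By Euler's identity for the positively homogeneous function $\psi$, the last $m$ Newton equations take the familiar form

$$\alpha_i^kz_i^{k+1}+\beta_i^k\mu_i^{k+1}=0. \tag{3.1}$$

If $(a,b)\neq0$ has polar angle $\varphi$, then $\psi'(a,b)=(\alpha,\beta)=(1-\cos\varphi,1-\sin\varphi)$. Put $\ell(a,b)=\log(\alpha/\beta)$. This function is continuous from $\mathbf R^2\setminus\{0\}$ to $[-\infty,\infty]$. It is infinite exactly on the positive half-axes and equals $\pm\log2$ on the negative ones.

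The *parameter vector* $s^k$ has components $s_i^k=\log(\alpha_i^k/\beta_i^k)$, $i\in I_0$. Note that $s^0$ depends only on the direction of $u^0-\bar u$. It is finite if and only if $\min\{z_i^0,\mu_i^0\}\ne0$ for all $i\in I_0$.

To describe how $s^k$ evolves, define

$$g(v)=\log\big((r+1)(r+t)\big),\qquad t=e^v,\quad r=\sqrt{1+t^2},$$

and set $g_1(v)=g(v)$, $g_{-1}(v)=-g(-v)$, $g_0(v)=v$.

**Lemma 3.1** *If $e^va+b=0$ and $b\ne0$, then $\ell(a,b)=g_{\operatorname{sign}b}(v)$. The function $g$ is an increasing diffeomorphism of $\mathbf R$ onto $(\log2,\infty)$, and*

$$\min\{1,e^v\}\le g'(v)\le2,\qquad g(v)\le2+2\max\{v,0\}. \tag{3.2}$$

*Moreover, $t\mapsto g(\log t)$ is Lipschitz with constant $2$, and $2t^2\le e^{g(\log t)}\le6t^2$ for $t\ge1$.*

**Proof.** If $b>0$, then $(a,b)$ is a positive multiple of $(-1,t)$, so $\alpha/\beta=(r+1)/(r-t)=(r+1)(r+t)$. The case $b<0$ follows from $\ell(a,b)=-\ell(b,a)$. The other assertions follow from $g'(v)=1+(t-1)/r$, from $\max\{1,t\}\le r\le\min\{1+t,\sqrt2\max\{1,t\}\}$, and from $g(0)=2\log(1+\sqrt2)<2$. ∎

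For $\varepsilon\in\{-1,0,1\}^p$, let $g_\varepsilon$ act on $\mathbf R^p$ coordinatewise. Put

$$W(s)=\{d\mid e^{s_i}\zeta_i+\eta_i=0,\ i\in I_0\}.$$

If $s^0$ is finite, then (3.1) and Lemma 3.1 give

$$u^{k+1}-\bar u\in W(s^k),\qquad s^{k+1}=g_\varepsilon(s^k),\qquad\varepsilon=\operatorname{sign}\mu_{I_0}^{k+1}. \tag{3.3}$$

Thus *the problem data influence the parameters only through a sequence of signs*. This is what the slack variables provide.

We next estimate the set of parameters that can follow an ill-conditioned step. Call $s\in\mathbf R^p$ *compatible* with $d$ if, for each $i\in I_0$, either $(\zeta_i,\eta_i)=0$, or $\zeta_i\eta_i<0$ and $s_i=\ell(\zeta_i,\eta_i)$. In the second case, Lemma 3.1 shows that $|s_i|>\log2$ and

$$-\eta_i/\zeta_i=t(s_i):=\exp\big(g_{\operatorname{sign}s_i}^{-1}(s_i)\big). \tag{3.4}$$

Let $\mathcal B(\sigma)$ be the set of $s$ compatible with some unit vector $d$ satisfying $\|Ld\|\le\sigma$.

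**Proposition 3.1** *If $\bar u$ is diagonally regular, there exist $C>0$ and $\gamma\in(0,1]$ such that*

$$\operatorname{vol}(\mathcal B(\sigma)\cap K)\le C\sigma^\gamma$$

*for all $\sigma>0$ and all unit cubes $K\subset\mathbf R^p$. If $H$ is symmetric, one can take $\gamma=1$.*

Uniformity in $K$ is essential, since $s^k$ may be unbounded. The argument for symmetric $H$ varies one coordinate at a time, an idea borrowed from Wegner's estimate for random operators [16].

For general $H$ we use three standard facts [2]:

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- The members of a semialgebraic family have a bounded number of connected components.
- A semialgebraic function tending to zero as $\sigma\downarrow0$ is $O(\sigma^\gamma)$ for some $\gamma>0$.

**Proof.** It suffices to consider small $\sigma$. In the coordinates $e^{s_i}$, the sets $\mathcal B(\sigma)$ form a semialgebraic family.

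*Symmetric case.* Let $\sigma<c$. By (2.2), $\mathcal B(\sigma)$ is covered by $2p$ sets, according to an index $i$ with $|\min\{\zeta_i,\eta_i\}|\ge c$ and to the sign of $\eta_i$. Suppose that $s,s'$ lie in one such set and agree outside coordinate $i$. Let $d,d'$ be corresponding unit vectors. By (3.4), their $j$th pairs are linearly dependent for $j\in I_0\setminus\{i\}$. Hence (2.5) gives $|\zeta_i\eta_i'-\zeta_i'\eta_i|\le6\sigma$.

If $\eta_i,\eta_i'>0$, then $\zeta_i,\zeta_i'\le-c$, so $|\eta_i/\zeta_i-\eta_i'/\zeta_i'|\le6\sigma/c^2$. Lemma 3.1 yields $|s_i-s_i'|\le12\sigma/c^2$. For the other sign, exchange $\zeta$ and $\eta$. Fubini's theorem gives the assertion.

*General case.* Let $h(\sigma)$ be the supremum of the side lengths, not exceeding $1$, of closed cubes contained in $\mathcal B(\sigma)$, with $h(\sigma)=0$ if there are none. We claim that $h(\sigma)\to0$ as $\sigma\downarrow0$.

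Otherwise there are $h>0$, $\sigma_j\to0$ and points $v^j$ with $v^j+[0,h]^p\subset\mathcal B(\sigma_j)$. Passing to a subsequence, assume that $v_i^j\to v_i\in\mathbf R$ for $i$ in some set $J$, and $|v_i^j|\to\infty$ for $i\in I_0\setminus J$. For $i\in J$, choose an open interval $V_i\subset[v_i,v_i+h]$ avoiding $\pm\log2$.

Fix $s_i\in V_i$, $i\in J$. Choose points of the cubes whose $J$-coordinates tend to $s_J$, and let $d$ be a limit point of corresponding unit vectors. Then $Ld=0$. By continuity of $\ell$, we have $\min\{\zeta_i,\eta_i\}=0$ for $i\in I_0\setminus J$. For $i\in J$, either the $i$th pair vanishes, or $\zeta_i\eta_i\le0$ and $\ell(\zeta_i,\eta_i)=s_i$. In the latter case the pair is off the axes, by the choice of $V_i$, so (3.4) holds.

If $J=\emptyset$, this contradicts semistability. Otherwise $T_J$ contains the product of the open intervals $t(V_i)$, where $t(V_i)$ is read as $(0,\infty)$ if $V_i\subset(-\log2,\log2)$. This contradicts diagonal regularity and proves the claim.

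The function $e^{h(\sigma)}-1$ is semialgebraic. Hence $h(\sigma)<\sigma^\gamma$ for some $\gamma\in(0,1]$ and all small $\sigma$.

Put $h=\sigma^\gamma$ and $X_0=\mathcal B(\sigma)\cap K$. Let $X_i$ consist of those $s$ for which the closed segment of length $h$, starting at $s$ in the direction of the $i$th axis, lies in $X_{i-1}$. Then $X_p=\emptyset$. In exponential coordinates the $X_i$ belong to fixed semialgebraic families, with $\sigma$, $e^h$ and the position of $K$ as parameters. Each axis-parallel line therefore meets each $X_i$ in at most $n_0$ intervals, with $n_0$ independent of these parameters. It follows that $\operatorname{vol}(X_{i-1}\setminus X_i)\le n_0h$, and so $\operatorname{vol}X_0\le pn_0h$. ∎

## 4 Convergence from Almost Every Direction

We treat all possible sign sequences in (3.3) at once. A *word* is a finite or infinite sequence $\omega=(\varepsilon^1,\varepsilon^2,\ldots)$ of letters from $\{-1,0,1\}^p$. Its prefix of length $k$ is $\omega_k$, and $g_{\omega_k}=g_{\varepsilon^k}\circ\cdots\circ g_{\varepsilon^1}$. The empty word acts as the identity.

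Partition $\mathbf R^p$ into the integer translates of $[0,1)^p$, and fix one of them, $K$. The sign of $(g_{\omega_j}(s))_i$ is the same for all $s\in K$, if zero is counted as positive. Call $(i,j)$ a *reversal* if $\varepsilon_i^{j+1}$ is the opposite sign. Set

$$b_i^j=\sup_{s\in K}|(g_{\omega_j}(s))_i|,\qquad D(\omega_k)=\sum_{\text{reversals }(i,j),\ j<k}b_i^j.$$

A reversal after a long run of equal signs contracts the parameters very strongly. The next lemma shows that the total contraction is nevertheless affordable for a quadratically convergent process.

**Lemma 4.1** *On $K$, the Jacobian determinant of $g_{\omega_k}$ is at least $e^{-D(\omega_k)}$, and $g_{\omega_k}(K)$ is covered by $2^{pk}$ unit cubes. For every infinite word and every $s\in K$,*

$$\sum_{k\ge1}2^{-k}D(\omega_k)\le\|s\|_1+3p. \tag{4.1}$$

**Proof.** By (3.2), the derivative of one step in one coordinate is at most $2$. It is at least $e^{-b_i^j}$ at a reversal, and at least $1$ otherwise. This proves the first two assertions.

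Also, $b_i^{j+1}\le2$ at a reversal, and $b_i^{j+1}\le2b_i^j+2$ always. Thus $2^{-j-1}b_i^{j+1}\le2^{-j}b_i^j+2^{-j}$, and at a reversal the first term on the right can be dropped. Summing over $j$, we obtain

$$\sum_{j:\ (i,j)\text{ is a reversal}}2^{-j}b_i^j\le b_i^0+2\le|s_i|+3.$$

A reversal $(i,j)$ contributes $b_i^j\sum_{k>j}2^{-k}=2^{-j}b_i^j$ to the left side of (4.1). ∎

Given $\gamma,\lambda\in(0,1]$, assign to a word $\omega$ of length $k$ the threshold

$$\sigma(\omega)=\big(\lambda\,12^{-pk}e^{-D(\omega)}\big)^{1/\gamma}.$$

Call $s\in K$ *$\lambda$-admissible* if, for every finite word $\omega$, including the empty one,

$$\|Ld\|\ge\sigma(\omega\varepsilon)\|d\|\qquad\forall\,d\in W(g_\omega(s)),\quad\text{where }\varepsilon=\operatorname{sign}\eta_{I_0}. \tag{4.2}$$

Here $\omega\varepsilon$ is $\omega$ followed by $\varepsilon$. These are countably many semialgebraic conditions on the numbers $e^{s_i}$, so admissible points form a Borel set.

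**Lemma 4.2** *Let $\bar u$ be diagonally regular, and take $\gamma$ from Proposition 3.1. The points of $K$ that are not $\lambda$-admissible have volume at most $C\lambda$, with $C$ independent of $K$ and $\lambda$. If $H$ is positive semidefinite, this also holds with $\gamma=1$, and then every point is $\lambda$-admissible for $\lambda\le c^2/3$.*

**Proof.** If $d\in W(g_\omega(s))$, then $g_{\omega\varepsilon}(s)$ is compatible with $d$. So a nonadmissible $s$ satisfies $g_\omega(s)\in\mathcal B(\sigma(\omega))$ for some nonempty word $\omega$. By Proposition 3.1 and Lemma 4.1, a word of length $k$ excludes volume at most

$$e^{D(\omega)}2^{pk}C\sigma(\omega)^\gamma=C\lambda6^{-pk}.$$

There are $3^{pk}$ such words. Summation over $k$ proves the first assertion.

Let $H$ be positive semidefinite. Put $s'=g_\omega(s)$ and take a unit vector $d\in W(s')$. If $\|Ld\|\ge c$, then (4.2) holds for $\lambda\le c^2/3$. Otherwise (2.2) gives $i\in I_0$ with $|\min\{\zeta_i,\eta_i\}|\ge c$. All products $\zeta_j\eta_j$, $j\in I_0$, are nonpositive, so (2.4) yields

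$$3\|Ld\|\ge|\zeta_i\eta_i|\ge c^2e^{\varepsilon_is_i'}\ge c^2e^{-D(\omega\varepsilon)}.$$

This again gives (4.2). The volume bound follows with $C=3/c^2$. ∎

**Theorem 4.1** *Let $\Phi'$ and $G''$ be Lipschitz-continuous near $\bar x$, and let $\bar u$ be diagonally regular. Then there exist $\gamma\in(0,1]$ and a measurable function $\rho:\mathbf R^p\to[0,\infty)$, positive almost everywhere, with the following properties.*

*(a) If $s^0$ is finite and $\|u^0-\bar u\|\le q\rho(s^0)$ for some $q\in(0,1)$, then Algorithm 3.1 is well defined and*

$$\|u^{k+1}-\bar u\|\le q^{2^k}\|u^k-\bar u\|\qquad\forall\,k\ge0. \tag{4.3}$$

*Moreover, $\|u^{k+1}-\bar u\|=O(\|u^k-\bar u\|^\theta)$ for every $\theta\in(1,2)$.*

*(b) For every $\nu\in(0,\gamma/2)$, the starting points to which (a) does not apply fill a fraction $O(\delta^\nu)$ of the ball of radius $\delta$ about $\bar u$.*

*(c) If $H$ is symmetric or positive semidefinite, semistability suffices and one can take $\gamma=1$. In the positive semidefinite case, $\rho(s)\ge c_0e^{-\|s\|_1}$ for all $s$, with some $c_0>0$.*

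**Proof.** Let $\hat F$ be $F$ without the components $\psi(z_i,\mu_i)$, $i\in I_0$. Its derivative is Lipschitz-continuous near $\bar u$, and $\hat F'(\bar u)=L$ up to the order of rows. Choose $C_1$ so large that it is a Lipschitz constant of $\hat F'$ on the ball of radius $1/(2C_1)$ about $\bar u$.

Take $\gamma$ from Lemma 4.2. Let $\lambda(s)$ be the largest $\lambda\in(0,1]$ for which $s$ is admissible, or zero if there is none. Define

$$\rho(s)=\frac1{2C_1}\big(\lambda(s)e^{-\|s\|_1-8p}\big)^{1/\gamma}.$$

Lemma 4.2 shows that $\rho>0$ almost everywhere. Together with Propositions 2.1 and 3.1, it also gives (c).

*Proof of (a).* Use the thresholds belonging to $\lambda=\lambda(s^0)$ and to the cube containing $s^0$. Along any infinite word, the numbers $\sigma_j=\sigma(\omega_j)\le1$ are nonincreasing. By (4.1), the identity $\sum_{j\ge1}j2^{-j}=2$, and the inequality $2\log12<5$,

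$$\prod_{j\ge1}\sigma_j^{2^{-j}}\ge2C_1\rho(s^0). \tag{4.4}$$

Put $\Delta_k=2C_1\|u^k-\bar u\|$. Suppose that $k$ steps have been made, with signs forming the word $\omega_k$, and that

$$\Delta_k^{2^{-k}}\le\Delta_0\prod_{j=1}^k\sigma_j^{-2^{-j}}. \tag{4.5}$$

This holds for $k=0$. Extend $\omega_k$ arbitrarily to an infinite word. Monotonicity gives $\sigma_{k+1}^{2^{-k}}\ge\prod_{j>k}\sigma_j^{2^{-j}}$. By (4.4) and (4.5),

$$\Delta_k\le q^{2^k}\sigma(\omega_k\varepsilon)\qquad\text{for every letter }\varepsilon. \tag{4.6}$$

In particular, $u^k$ lies in the chosen ball.

If $\Lambda_kd=0$, then $d\in W(s^k)$ and $\|Ld\|\le\Delta_k\|d\|/2$. By (4.2) and (4.6), $d=0$. Hence the next step exists.

Now take $d=u^{k+1}-\bar u$, which belongs to $W(s^k)$ by (3.3). The Newton equations give $\hat F'(u^k)d=\hat F'(u^k)(u^k-\bar u)-\hat F(u^k)$. Consequently,

$$\|Ld\|\le C_1\|u^k-\bar u\|\big(\|u^k-\bar u\|+\|d\|\big).$$

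Apply (4.2) with the letter actually produced by this step. We obtain $\sigma_{k+1}\Delta_{k+1}\le\Delta_k(\Delta_k+\Delta_{k+1})/2$. Since $\Delta_k\le\sigma_{k+1}$,

$$\Delta_{k+1}\le\Delta_k^2/\sigma_{k+1}. \tag{4.7}$$

This proves (4.5) for $k+1$, and together with (4.6) it proves (4.3).

Finally, (4.4) implies $2^{-k}\log\sigma_{k+1}\to0$, while $\Delta_k\le q^{2^k}$. Hence $\Delta_k^{2-\theta}/\sigma_{k+1}\to0$, and (4.7) gives the last assertion of (a).

*Proof of (b).* Let $u^0$ be uniformly distributed in the ball. By rotational invariance, the polar angles of its pairs with indices in $I_0$ are independent and uniform. From $2\alpha\beta=(\sin\varphi+\cos\varphi-1)^2$ we get

$$\Big|\frac{d\varphi}{d\ell}\Big|=\sqrt{\alpha\beta/2}\le\sqrt2\,e^{-|\ell|/2}.$$

The function $\ell$ is monotone on each of the arcs $(0,\pi/2)$ and $(\pi/2,2\pi)$. Thus $s^0$ has density at most $e^{-\|s\|_1/2}$.

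By Lemma 4.2, the part of the cube $v+[0,1)^p$, $v\in\mathbf Z^p$, on which $\rho\le\delta$ has volume at most

$$\min\{1,C\delta^\gamma e^{\|v\|_1}\}\le\big(C\delta^\gamma e^{\|v\|_1}\big)^{\nu/\gamma}.$$

The probability that $\rho(s^0)\le\delta$ is therefore at most $C\delta^\nu\sum_{v\in\mathbf Z^p}e^{-(1/2-\nu/\gamma)\|v\|_1}$, and this series converges. ∎

The natural initialization $z^0=G(x^0)$ confines $u^0$ to a null set, so it needs a separate statement.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, let $z^0=G(x^0)$. Among the points $(x^0,\mu^0)$ in the ball of radius $\delta$ about $(\bar x,\bar\mu)$, the fraction to which assertion (a) applies tends to $1$ as $\delta\to0$. If $G$ is affine, the same conclusion holds for the method without slacks, based on $\psi(G_i(x),\mu_i)$.*

**Proof.** We may replace the ball by the product of the $\delta$-ball in $x$ and the cube of side $2\delta$ in $\mu$, which contains it and has comparable volume. Semistability implies $G_i'(\bar x)\ne0$ for $i\in I_0$, since otherwise the coordinate vector of $\eta_i$ would solve (2.1). Hence, for $\theta>0$, the probability that $|G_i(x^0)|<\theta\delta$ for some $i\in I_0$ has upper limit $O(\theta)$ as $\delta\to0$.

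For any other fixed $x^0$, the polar angles of the pairs in $I_0$ are independent, with densities at most $C/\theta$. Also $\|u^0-\bar u\|\le C\delta$. By the proof of (b), the conditional probability of failure is $O(\theta^{-p}\delta^\nu)$. Let $\delta\to0$ and then $\theta\to0$.

If $G$ is affine, then $z^k=G(x^k)$ for all $k$, and the two methods coincide. ∎

## 5 Necessity of Semistability

We now show that, in the optimization case with a unique multiplier, the assumption of Theorem 4.1 cannot be weakened in terms of $H$, $G(\bar x)$, $G'(\bar x)$ and $\bar\mu$. Translate so that $\bar x=0$. These data are shared by all problems of the form

$$\begin{array}{ll}\text{minimize}&\langle\Phi(0),x\rangle+\frac12\langle Hx,x\rangle+\frac\kappa3\langle\hat\xi,x\rangle^3\\ \text{subject to}&G(0)+G'(0)x\ge0.\end{array} \tag{5.1}$$

**Theorem 5.1** *Suppose that $H$ is symmetric, $\bar\mu$ is the only multiplier associated with $\bar x$, and $\bar u$ is not semistable. Then there exist $\kappa$, $\hat\xi$, a neighborhood $U$ of $\bar u$, and a cone $\mathcal C$ of positive measure with the following property. If Algorithm 3.1 for (5.1) starts in $\bar u+\mathcal C$, is well defined, and stays in $U$, then*

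$$\inf_k7^k\|u^k-\bar u\|>0.$$

**Proof.** Choose a nonzero solution $\hat d=(\hat\xi,\hat\zeta,\hat\eta)$ of (2.1) for which

$$S=\{i\in I_0\mid(\hat\zeta_i,\hat\eta_i)\ne0\}$$

has the fewest elements, and put $J=I_0\setminus S$. We have $\hat\xi\ne0$, since otherwise $\bar\mu+t\hat\eta$ would be another multiplier for small $t>0$. Normalize so that $\|\hat\xi\|=1$, and write $y(d)=\langle\hat\xi,\xi\rangle$.

For $i\in S$, let $P_i(d)$ be the component of the $i$th pair that is positive at $\hat d$, and let $Q_i(d)$ be the other one. Put $Q_i(d)=\zeta_i$ for $i\in I_+$ and $Q_i(d)=\eta_i$ for $i\in N$. Set

$$w_i=\hat\eta_i-\hat\zeta_i,\qquad d^k=u^k-\bar u,\qquad y_k=y(d^k),\qquad\chi_k=\max_{i\notin I_0}|Q_i(d^k)|,$$

where an empty maximum is zero. Let $U$ be the ball of small radius $\theta$ about $\bar u$. The constants below do not depend on $\theta$. Since $y_k\le\|d^k\|\le\theta$, it suffices to bound $y_k$ from below.

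For $d=d^{k+1}$, the Newton equations include

$$H\xi-(G'(0))^{\rm T}\eta=\kappa(y_k^2-2y_ky_{k+1})\hat\xi,\qquad G'(0)\xi=\zeta. \tag{5.2}$$

Multiplying the first by $\hat\xi$, and using symmetry and $L\hat d=0$, we obtain

$$\kappa(y_k^2-2y_ky_{k+1})=\sum_{i\notin J}w_iQ_i(d^{k+1}). \tag{5.3}$$

For $i\in N$ we have $\alpha_i^k=O((\mu_i^k)^2)$ and $\beta_i^k\ge1/2$, and symmetrically for $i\in I_+$. Hence (3.1) gives

$$\chi_{k+1}\le C\chi_k^2. \tag{5.4}$$

If $S=\emptyset$, take $\kappa=1$. By (5.3) and (5.4), for small $\theta$ the conditions $y_k>0$ and $\chi_k\le\theta y_k$ imply $y_{k+1}\ge y_k/3$ and $\chi_{k+1}\le\theta y_{k+1}$. These conditions for $k=0$ define the required cone.

From now on let $S\ne\emptyset$. Fix $j\in S$ and take $\kappa=-w_j|w_j|$.

*Step 1: the indices in $J$.* Put $\tilde Ld=(Ld,(Q_i(d))_{i\in S})$. If $\tilde Ld=0$ and all pairs of $d$ in $J$ vanish, then $d$ is a multiple of $\hat d$. Indeed, otherwise either $d$ itself or a suitable $\hat d+td$ would be a nonzero solution of (2.1) with a smaller set $S$. By compactness, there is $c'>0$ such that every unit $d$ with $y(d)=0$ and $\|\tilde Ld\|<c'$ has a pair in $J$ of norm at least $c'$.

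We claim that there are $\sigma_*\in(0,1)$ and a set $Z\subset[0,1)^J$ of positive measure such that

$$\|\tilde Ld\|\ge\sigma_*^{2^k}\|d\| \tag{5.5}$$

whenever $s\in Z$, $s'=g_\omega(s)$ for a word of length $k\ge0$, $y(d)=0$, and $e^{s_i'}\zeta_i+\eta_i=0$ for $i\in J$. For $J=\emptyset$, any $\sigma_*<\min\{c',1\}$ works.

Otherwise, write $\varphi_i=\arctan e^{s_i'}$. Inequality (2.5) holds with $\tilde L,J$ in place of $L,I_0$, by the same derivation. For $\sigma<c'$, consider the angle vectors admitting a unit $d$ as above with $\|\tilde Ld\|\le\sigma$. Group them by an index $i\in J$ whose pair has norm at least $c'$. Two members of one group that agree outside coordinate $i$ satisfy $(c')^2|\sin(\varphi_i-\varphi_i')|\le6\sigma$. So these angle vectors have volume $O(\sigma)$.

On $[0,1)^J$ we have $b_i^k\le3\cdot2^k$. By Lemma 4.1, the Jacobian determinant of $s\mapsto\varphi$ is therefore at least $e^{-C2^k}$. The total volume excluded by (5.5) is at most $C\sum_{k\ge0}3^{pk}e^{C2^k}\sigma_*^{2^k}$. This is less than $1$ for small $\sigma_*$, which proves the claim.

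*Step 2: an invariant region.* For $i\in S$, write (3.1) as $Q_i(d^{k+1})=-\tau_i^kP_i(d^{k+1})$, and put $\tau_k=\tau_j^k$. Consider the conditions

$$y_k>0,\quad0<\tau_k\le(\theta\sigma_*)^{2^k},\quad0<\tau_i^k\le\theta\tau_k\ \ (i\in S\setminus\{j\}),\quad\chi_k\le\tau_ky_k. \tag{5.6}$$

For $k=0$, together with $s_J^0\in Z$, they define a cone $\mathcal C$ of vectors $d^0$. It has positive measure by Fubini's theorem. We show that (5.6) persists when $\theta$ is small.

Put $\tilde d=d^{k+1}-y_{k+1}\hat d$. Then $y(\tilde d)=0$, and $\tilde d$ has the same pairs in $J$ as $d^{k+1}$. By (5.2)–(5.4) and (5.6),

$$\|\tilde L\tilde d\|=\|\tilde Ld^{k+1}\|\le C\max_{i\notin J}|Q_i(d^{k+1})|\le C\tau_k(\|d^{k+1}\|+y_k^2).$$

Apply (5.5), and absorb the resulting term $C\theta\|\tilde d\|$ into the left side. This gives

$$\|\tilde d\|\le C\theta(|y_{k+1}|+y_k^2). \tag{5.7}$$

Since $P_j(\hat d)=|w_j|$, the $j$th term on the right of (5.3) equals $\kappa\tau_ky_{k+1}+O(\tau_k\|\tilde d\|)$. The remaining terms are $O(\theta\tau_k\|d^{k+1}\|+\tau_k^2y_k^2)$. Hence, for small $\theta$,

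$$|y_k^2-(2y_k+\tau_k)y_{k+1}|\le\tfrac12\tau_k(|y_{k+1}|+y_k^2).$$

It follows that

$$y_{k+1}\ge\frac{y_k^2}{4y_k+3\tau_k}\ge\frac{y_k^2}{7\theta}>0. \tag{5.8}$$

Now (5.7) gives $\|\tilde d\|\le C\theta y_{k+1}$, so $P_i(d^{k+1})>0$ for all $i\in S$. By Lemma 3.1,

$$(\tau_i^k)^2/6\le\tau_i^{k+1}\le(\tau_i^k)^2/2,\qquad i\in S. \tag{5.9}$$

For $\theta\le1/3$, this preserves the conditions on the $\tau_i$. Finally, (5.4), (5.8) and (5.9) give $\chi_{k+1}\le C\tau_k^2y_k^2\le42C\theta\,\tau_{k+1}y_{k+1}$. Thus (5.6) holds for all $k$.

*Step 3: the rate.* Put $v_k=\tau_k/y_k$. By (5.8) and (5.9),

$$v_{k+1}\le4\tau_k\max\{1,v_k\}^2\le(4\theta)^{2^k}\max\{1,v_k\}^2.$$

Let $\theta<1/4$. If $v_k\ge1$ for all $k$, then $v_k^{2^{-k}}$ is multiplied by at most $\sqrt{4\theta}<1$ at every step, which is impossible. So $v_k\le1$ for some $k$, and then for all later $k$. From that step on, (5.8) gives $y_{k+1}\ge y_k/7$. ∎

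Thus, for data with a unique multiplier, conclusions (a) and (b) of Theorem 4.1 hold for all sufficiently smooth optimization problems with those data if and only if the data are semistable.

**Example 5.1** Minimizing $x^3/3$ subject to $x\ge0$ is the case $\hat d=(1,1,0)$, $\kappa=1$ of the construction. The origin is a strict minimizer, and every $t>0$ gives a nonsingular system (2.3). Yet superlinear convergence fails on a cone of positive measure. Thinness of the singular parameters, which is all that weak regularity provides, is therefore not enough for Algorithm 3.1.

## 6 Comparison with Other Local Methods

The classical results for the Fischer–Burmeister method [8, 14, 15] give convergence from a full neighborhood when all limiting Jacobians are nonsingular. See [11] for the relations among conditions of this type. For (1.2), this requirement implies quasi-regularity, and Example 2.1 shows that it is strictly stronger.

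For typical starting points, the ranking in [12, Section 5] is reversed. Suppose that $\psi$ is replaced by the minimum function in (1.2). Each partition of $I_0$ is then selected on an open cone. If quasi-regularity fails, the first Newton matrix of the linearized problem is singular on one of these cones. So the minimum function still needs quasi-regularity, whereas $\psi$ needs only the strictly weaker diagonal regularity.

Excluding initial directions is an idea due to Griewank [10]. It was carried over to smooth reformulations of complementarity problems in [13, 9]. There the Jacobian at the solution is singular, and the basic Newton method converges linearly from a starlike domain. The domain in Theorem 4.1 is also starlike, but the rate is R-quadratic, with every Q-order below two. We do not claim a Q-quadratic estimate.

Other methods converge from all nearby points under weak assumptions, by changing the iteration. SQP [3] solves quadratic programs. The active-set methods of [12, 4] identify the degenerate constraints. The LP-Newton method [6] and the Fischer–Burmeister-based method of [1] use constrained subproblems, and they also allow nonunique multipliers. The recent work [5] on degenerate polyhedral projection adds a correction step. To our knowledge, no published result gives superlinear convergence of the plain iteration under the assumptions of SQP.

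The slack variables are needed for nonlinear constraints, as the last example shows.

**Example 6.1** Let $n=3$, $m=2$, $G(x)=(x_1-x_3^2,\,x_2-x_3^2)$, and $f(x)=\frac12\langle M_3G(x),G(x)\rangle+\frac12x_3^2$. At the origin the constraint gradients are linearly independent, and SOSC and quasi-regularity hold. With $w=M_3G(x)-\mu$,

$$\Psi(x,\mu)=\big(w,\ x_3(1-2w_1-2w_2)\big).$$

Apply the Newton method without slacks, and put $a=G(x^0)+G'(x^0)(x^1-x^0)$. The first step satisfies $M_3a=\mu^1$ and $\alpha_i^0a_i+\beta_i^0\mu_i^1=0$. For almost every starting point, this forces $a=\mu^1=0$, and the remaining equation gives $x_3^1-x_3^0=-x_3^0/(1-2w_1^0-2w_2^0)\ne0$.

Hence $G_i(x^1)=-(x_3^1-x_3^0)^2<0$, and $(\alpha_i^1,\beta_i^1)=(2,1)$ for $i=1,2$. The second Newton matrix contains the row blocks $(M_3G'(x^1),\,-E)$ and $(2G'(x^1),\,E)$. Their sum has two equal rows. That matrix is therefore singular for almost every starting point, although Theorem 4.1 applies to the same problem with slacks.

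We close with a remark on globalization. By (2.2) and the comparability of $|\psi(a,b)|$ with $|\min\{a,b\}|$, the quantities $\|F(u)\|$ and $\|u-\bar u\|$ are comparable near $\bar u$. Thus (4.3) gives $\|F(u^{k+1})\|\le Cq\|F(u^k)\|$. For small enough $q$, an Armijo linesearch on $\|F\|^2$ with parameter below $1/2$ accepts every unit step. Fixing such a $q$ changes only the constant in Theorem 4.1(b), so this linesearch does not affect the local result.
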